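# The approximability of probability distributions by singly connected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree closest in cross entropy to a given distribution can be found in polynomial time, but the same task is NP-hard for polytrees. We determine how well the closest polytree can be approximated when each of the $n$ variables has at most $d\ge2$ parents. The main result is that no constant factor is attainable unless P = NP. Even a factor $c\log n$ is NP-hard, for strictly positive distributions on variables with eight values. An algorithm with factor $O(d\log n)$ shows that this order is exact. We then prove that the obstacle disappears under a graded form of the intersection axiom. For distributions satisfying it, a greedy algorithm based on dependency degrees with one conditioning variable attains a factor independent of $n$.

**Keywords:** polytrees, cross entropy, hardness of approximation, learning algorithms, intersection axiom.

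## 1. Introduction

Polytrees, or singly connected directed networks, allow efficient propagation and can represent several independent causes of one effect (Pearl 1988). Real distributions seldom fit them exactly, so the practical problem is to find a polytree that loses little information. For trees, Chow and Liu (1968) solved this problem exactly.

Rebane and Pearl (1989) and Geiger *et al.* (1990) showed how to recover a polytree when a suitable one represents the distribution. De Campos (1998) characterized the dependency models isomorphic to polytrees. From his axioms he derived the PA algorithm, which approximates an arbitrary model by ranking pairs of variables according to their weakest dependency of order zero or one. He evaluated its cross entropy experimentally. This leaves the question of what PA, or any efficient algorithm, can guarantee in comparison with the best polytree.

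The closest earlier result is due to Dasgupta (1999). He proved that the negative log-likelihood of the best polytree with two parents per node is NP-hard to approximate within some constant greater than one. This gives the same lower bound for the cross entropy. He also bounded the negative log-likelihood of the Chow–Liu tree, and Harviainen *et al.* (2026) approximate the maximum score within a factor $d+1$. Neither guarantee bounds the ratio of cross entropies, since both allow a large loss when some polytree is exact. The learning algorithms of Choo *et al.* (2024) and Bhattacharyya *et al.* (2024) do control the cross entropy, but their guarantees for general polytrees require the skeleton to be known.

Our first aim is to settle the order of the best possible factor. For every fixed $d\ge2$ it is $\Theta(\log n)$, unless P = NP. The lower bound places a hard matching problem on each of $\Theta(\log n)$ scales of dependency. A single unavoidable loss creates the choices on all the scales, whereas a wrong choice is paid for separately on each.

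Our second aim is to identify the independency property responsible for this growth. The hard distributions contain many variables that can almost replace one another. The intersection axiom rules out exact replacement, and we show that a quantitative version of it restores a constant factor. The algorithm extends de Campos's weights from pairs to small sets. It needs no faithfulness assumption, no lower bound on the strength of the arrows, and no bound on the number of children.

Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats graded intersection, and Section 6 lists what remains open. The lemmas are proved in the Appendix.

## 2. Preliminaries

Fix $d\ge2$. Let $P$ be a distribution on a set $U$ of $n\ge d+2$ variables, each with at most $r$ values. We write $H(X)$ for entropy, with natural logarithms, and identify a variable with its singleton. For disjoint sets, the *dependency degree* is the conditional mutual information
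$$Dep(X,Y|Z)=H(X\cup Z)+H(Y\cup Z)-H(Z)-H(X\cup Y\cup Z)\ge0 .$$
An empty $Z$ is omitted. By the chain rule
$$Dep(X,Y\cup W|Z)=Dep(X,Y|Z)+Dep(X,W|Z\cup Y),$$
a degree does not increase when variables of $X$ or $Y$ are dropped, or are moved to the conditioning set. We also use the total correlation $TC(X)=\sum_{\alpha\in X}H(\alpha)-H(X)$.

Let $G$ be a dag with parent sets $\pi(\alpha)$. The least Kullback–Leibler cross entropy between $P$ and a distribution that factorizes according to $G$ is
$$CE(G)=\sum_\alpha H(\alpha|\pi(\alpha))-H(U)=TC(U)-\sum_\alpha Dep(\alpha,\pi(\alpha))\ge 0. \tag{1}$$
A *$d$-polytree* is a dag without undirected cycles in which every node has at most $d$ parents. The minimum of $CE$ over $d$-polytrees is denoted by $OPT_d$.

**Definition 1.** *A $C$-approximation is an algorithm which, given $0<\varepsilon\le1$ and the marginals of $P$ on sets of at most $d+2$ variables, returns a $d$-polytree $T$ with*
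$$CE(T)\le C\cdot OPT_d+\varepsilon$$
*in time polynomial in the size of the input and in $1/\varepsilon$.*

The intersection axiom says that if $B$ is independent of $A$ given $\gamma$, and of $\gamma$ given $A$, then it is independent of $A\cup\gamma$. Its graded form is as follows.

**Definition 2.** *$P$ satisfies graded intersection with constant $K\ge1$ if*
$$Dep(B,A\cup\gamma)\le K\,[Dep(B,A|\gamma)+Dep(B,\gamma|A)]$$
*for all disjoint nonempty sets $A,B$ with $|A\cup B|\le d+1$ and all $\gamma\notin A\cup B$.*

This follows from a positivity condition of the kind used by Abbeel *et al.* (2006).

**Proposition 1.** *If every configuration of at most $d+2$ variables has probability at least $\rho$, then graded intersection holds with $K=16/\rho^2$.*

*Proof.* Let $\epsilon_1=Dep(B,A|\gamma)$ and $\epsilon_2=Dep(B,\gamma|A)$. Let $a$ and $c$ be values of $A$ and $\gamma$. By Pinsker's inequality, $P(B|a,c)$ is within $L_1$ distance $\sqrt{2\epsilon_1/\rho}$ of $P(B|c)$, and within $\sqrt{2\epsilon_2/\rho}$ of $P(B|a)$. Changing $a$ and then $c$ gives
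$$\|P(B|a,c)-P(B|a',c')\|_1^2\le16(\epsilon_1+\epsilon_2)/\rho .$$
By convexity, the same bound holds with $P(B)$ in place of $P(B|a',c')$. The cross entropy to $P(B)$ is at most the $\chi^2$ divergence, hence at most $1/\rho$ times the squared $L_1$ distance. Averaging over $(a,c)$ finishes the proof. □

The next lemma takes care of numerical precision.

**Lemma 1.** *Suppose that the entropies of sets of at most $d+2$ variables are given as rationals, with error at most a rational $\eta$. Then there is a submodular function $H'$, with $H'(\emptyset)=0$, whose values on these sets are known exactly. Replacing $H$ by $H'$ changes every $CE(G)$ by $O(\eta n^2)$, and preserves graded intersection with $K$ replaced by $K+(d+2)^2$.*

Apart from Definition 2, Sections 4 and 5 use only the submodularity of $H$. We may therefore treat the entropies there as exact rationals. Lemma 1 also shows that both algorithms work, with high probability, from polynomially many samples of $P$.

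## 3. Arbitrary distributions: a logarithmic lower bound

We begin with a matching problem. We then repeat it on many scales inside one family of sets, and finally turn the sets into random variables.

### 3.1. *The matching problem*

A *quad system* consists of a finite set $\Gamma$ of *atoms*, a list of two-element subsets (*pairs*) and a list of four-element subsets (*quads*). Repetitions are allowed. A quad is *served* by giving it two pairs whose union is the quad. Each pair in the list may be used once.

The system is *$q$-regular* if its pairs form $q$ given partitions of $\Gamma$, and so do its quads. It then has twice as many pairs as quads.

**Lemma 2.** *There are constants $q$ and $\delta>0$ such that it is NP-hard to distinguish the following cases for a $q$-regular quad system:*

- *(Yes) All the quads can be served simultaneously.*
- *(No) At most a fraction $1-\delta$ of the quads can be served simultaneously.*

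### 3.2. *The family of sets*

We shall force directions with two independent fair bits and their product. Gadgets that force directions also occur in Dasgupta's reduction. Among these three variables, the only independency between two of them is the marginal independency of the two bits. Hence the only polytree with zero cross entropy is the head to head pattern at the product. Let $c_0>0$ be the least cross entropy of any other polytree on them.

Fix a power of two $M\ge4d$ such that $D=4M^q\ge\max(24/\delta,\,1/c_0)$. Take a $q$-regular system with $g$ atoms, and number the atoms of each quad from 1 to 4. Let $L\ge1$ be an integer.

A point of the ground set $\Omega$ consists of an atom $s_1$ and, for each $l=1,\dots,L+1$, the coordinates
$$a_l\in\{1,\dots,4\},\qquad x_l[1],\dots,x_l[q],\ y_l[1],\dots,y_l[q]\in\{1,\dots,M\}.$$
A *strand* is a sequence $i\in\{1,\dots,q\}^{L+1}$. Each strand defines two functions on $\Omega$ at each level $j\le L+1$.

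- The *site* $s_j$ is defined recursively. The atom $s_{j+1}$ is atom number $a_j$ of the quad that contains $s_j$ in partition $i_j$.
- The *context* $c_j$ lists the coordinates $x_l[i_l]$ for $l>j$, the coordinates $y_l[i_l]$ for $l<j$, and all of $a_l,y_l[1],\dots,y_l[q]$ for $l\ge j$.

Neither function depends on $i_j$.

For each strand $i$ and level $j\le L+1$, each value $c$ of the context, and each pair $e$ of partition $i_j$, create a *lower node*, the set $\{c_j=c,\ s_j\in e\}$. For $j\le L$, create *upper nodes* in the same way, using quads in place of pairs. Nodes created for different strands are distinct, even if their sets coincide.

Fixing $j$, $c$ and all the entries of $i$ except $i_j$ gives a *copy* of the quad system. Its atoms are the sets $\{c_j=c,\ s_j=s\}$, its pairs are lower nodes, and its quads are upper nodes. The coordinates $x$ and $y$ keep different copies almost disjoint.

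**Lemma 3.**

*(a) There are numbers $b_j$, with $b_{j+1}=Db_j$, such that the atoms, lower nodes and upper nodes of level $j$ have sizes $b_j/2$, $b_j$ and $2b_j$, respectively.*

*(b) Each lower node of level $j+1$ is the disjoint union of $D/2$ upper nodes of level $j$ of the same strand.*

*(c) A lower node and an upper node of level $j$ in different copies share at most $b_j/M$ points.*

For each union in (b), build a complete binary tree directed towards its root. The leaves are the $D/2$ upper nodes and the root is the lower node. Each intermediate node is a new node, equal as a set to the union of its two parents. We call this tree a *component of rank $j+1$*. Each lower node of level 1 is a component of rank 1 by itself.

A *joint* is a node of a component together with its two parents there. It is *broken* in a dag if its three nodes do not induce that same head to head pattern.

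Put $R=q^{L+1}|\Omega|$. There are $N_j=R/b_j$ components of rank $j$, and $N_j/2$ upper nodes of level $j$. The total number $n$ of nodes satisfies
$$g\le n\le3N_1\le2R=g\,2^{O(L)} . \tag{2}$$
For a dag $T$ on these nodes, define
$$\Lambda(T)=\sum_{\alpha\text{ upper}}\Big|\,\alpha\setminus\bigcup_{\beta\in\pi(\alpha)}\beta\,\Big| .$$

**Proposition 2.** *In the Yes case there is a 2-polytree without broken joints in which every node, except the lower nodes of level 1, is the union of its parents. In the No case every $d$-polytree $T$ with $m$ broken joints satisfies*
$$\Lambda(T)\ge\delta LR/48-4mb_L .$$

*Proof.* In the Yes case, keep the arrows of the components and give each upper node the two lower nodes that serve it in its copy. Every node has at most one child, and that child is a strictly larger set. So there is no undirected cycle.

Consider the No case. Adding the $2m$ edges of the broken joints to $T$ creates at most $2m$ independent cycles. We can therefore delete at most $2m$ arrows so that the remaining arrows outside the unbroken joints form a loopless forest when every component is contracted. Each deletion increases $\Lambda$ by at most $2b_L$. It suffices to show that, after these deletions, each level $j\le L$ contributes at least $\delta R/48$.

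Consider the arrows that enter upper nodes of level $j$ from components of rank at least $j$. Their heads lie in components of rank $j+1$. Mark one of these arrows for each component of rank $j$ that sends any. The arrows form a forest, so the number left unmarked is at most $\sum_{l>j}N_l\le2N_j/D$. Call the heads of unmarked arrows *special*.

Let $\alpha$ be an upper node of level $j$ that is not special. For each marked arrow entering $\alpha$, assign to $\alpha$ the root of the sending component, provided that this root belongs to the copy of $\alpha$. No lower node is assigned twice. Call $\alpha$ *covered* if its assigned pairs contain all four of its atoms.

In a copy with $Q$ quads, suppose that $k_2$ quads are covered with two assigned pairs and $k_3$ with more. The former are served, so $k_2\le(1-\delta)Q$. Also $2k_2+3k_3\le2Q$. Thus $k_2+k_3\le(1-\delta/3)Q$. The number of upper nodes of level $j$ that are neither special nor covered is consequently at least
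$$\delta N_j/6-2N_j/D\ge\delta N_j/12 .$$

Such a node has an atom missed by all its assigned pairs. Every node is a subset of the root of its component. A parent meeting this atom therefore lies in a component of rank $j$ rooted in another copy, or in a component of smaller rank. By Lemma 3, it contains at most $b_j/M$ points of the atom. So at least $b_j/2-db_j/M\ge b_j/4$ points are missed by all the parents. The level contributes at least $\delta N_jb_j/48=\delta R/48$. □

### 3.3. *The distribution*

**Theorem 1.** *For every $d\ge2$ there are $c>0$ and $K_0$ such that, unless P = NP:*

*(a) there is no $(c\log n)$-approximation;*

*(b) for every fixed $K\ge K_0$, there is no $(c\log K)$-approximation for distributions satisfying graded intersection with constant $K$.*

*Both statements hold for strictly positive distributions on variables with eight values, and even if $OPT_d$ is replaced by $OPT_2$ in the guarantee.*

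*Proof.* Put $p=b_{L+1}^{-2}$ and $\theta=Rp\ln(1/p)$. Activate each point of $\Omega$ independently with probability $p$. The variable at a node $\alpha$ consists of three bits:

1. the indicator $Y_\alpha$ that $\alpha$ contains an active point;
2. an independent fair bit, if $\alpha$ has a child in its component;
3. the product of the second bits of its two parents in its component, if it has them.

Unspecified bits are zero.

The bits of different joints are independent of one another and of the vector $Y$. So (1) splits into a term for $Y$ and a term for each joint. The term of a joint is zero if it is unbroken, and at least $c_0$ otherwise. Let $h$ denote binary entropy. Since $h(p)\le2p\ln(1/p)$,
$$0\le H(Y)\le|\Omega|h(p)\le2\theta . \tag{3}$$

In the Yes case, take the polytree of Proposition 2. Each $Y_\alpha$ is determined by its parents, except at the lower nodes of level 1. The sizes of those nodes add up to $R$. Hence $OPT_2\le Rh(p)\le2\theta$.

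In the No case, let $T$ be any $d$-polytree. Suppose that the parents of an upper node $\alpha$ miss $k\ge1$ of its points. All their indicators vanish with probability at least $1-db_{L+1}p\ge1/2$. Given this event, $Y_\alpha=1$ with probability $z=1-(1-p)^k$, and $kp/2\le z\le\sqrt p$. Therefore
$$H(Y_\alpha|Y_{\pi(\alpha)})\ge\tfrac12z\ln(1/z)\ge\tfrac18kp\ln(1/p).$$
By (3) and Proposition 2,
$$CE(T)\ge c_0m+\tfrac18p\ln(1/p)\,(\delta LR/48-4mb_L)-2\theta\ge(\delta L/384-2)\theta .$$
The last step uses $\tfrac12b_Lp\ln(1/p)\le1/D\le c_0$.

To obtain strict positivity, replace each variable independently, with probability $p^2$, by a uniformly random value. By Fano's inequality, the entropy of a set $X$ changes by at most $|X|\varphi$, where
$$\varphi=h(p^2)+p^2\ln8\le3p^2\ln(1/p).$$
By (2), the cross entropy of every $d$-polytree changes by at most $(2d+2)n\varphi\le\theta$. For the final distribution we thus have
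$$\text{Yes: } OPT_2\le3\theta,\qquad\qquad\text{No: } OPT_d\ge(\delta L/384-3)\theta . \tag{4}$$

The marginals on $d+2$ variables can be computed by inclusion–exclusion in time polynomial in $R$. Moreover, $H(U)$ is within $3\theta$ of $2\ln2$ times the number of joints. So the cross entropy of any given $d$-polytree can be computed to within $4\theta$. For large $L$, it follows from (4) that a $(\delta L/2000)$-approximation, run with $\varepsilon=p\le\theta$, distinguishes the two cases.

For (a), take $L=\lceil\log_2g\rceil$. Then $R$ and $1/p$ are polynomial in $g$, and $\log n=O(L)$ by (2).

For (b), note that $b_{L+1}\le2|\Omega|/g=2^{O(L)}$, independently of $g$. Proposition 1 applies with $\rho=(p^2/8)^{d+2}$, and gives graded intersection with constant $2^{O(L)}$. We can therefore take $L$ to be a fixed integer proportional to $\log K$. □

These distributions can be sampled in polynomial time. The same bounds therefore hold for randomized algorithms that learn from samples, unless RP = NP.

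## 4. Arbitrary distributions: a matching learning algorithm

We now show that Theorem 1(a) has the right order. The algorithm first finds a dag, which may have undirected cycles, and then removes its weakest arrows. The first step uses iterated rounding (Jain 2001, Lau *et al.* 2011).

**Lemma 4.** *Given rational scores $s(\alpha,Z)$ for all parent sets of size at most $d$, one can find in polynomial time a dag with at most $d$ parents per node whose total score is at least that of every $d$-polytree.*

We need scores that discourage cycles. To each member of a parent set $Z$ of $\alpha$, assign a *strength* $\lambda$ as follows. Start with $Y=Z$. Choose a nonempty $X\subseteq Y$ minimizing $Dep(\alpha,X|Y\setminus X)/|X|$, breaking ties by a fixed rule. Give this value to the members of $X$, remove them from $Y$, and repeat.

The successive values do not decrease, since otherwise the union of two successive sets would have been a better choice. For $t\ge0$, the set $Z^t$ of parents of strength greater than $t$ is therefore one of the sets $Y$. It satisfies
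$$Dep(\alpha,Z^t)=\sum_{\beta\in Z^t}\lambda(\beta),\qquad Dep(\alpha,X|Z^t\setminus X)>t|X|\quad(\emptyset\ne X\subseteq Z^t). \tag{5}$$

For a dag $G$, let $G^t$ consist of the arrows of strength greater than $t$. Let $\nu(G^t)$ be its number of independent undirected cycles. Define
$$u_t(G)=\sum_{e\in G^t}(\lambda(e)-t),\qquad \Phi(t)=\max_{\mathcal P}\sum_{X\in\mathcal P}\big[TC(X)-t(|X|-1)\big],$$
where $\mathcal P$ ranges over the partitions of $U$.

The function $\Phi$ comes from the theory of principal partitions (Narayanan 1991), which Chan *et al.* (2016) applied to entropy. It is needed only in the analysis. Since $\Phi(0)=TC(U)$, we have $\Phi(0)-u_0(G)=CE(G)$.

**Proposition 3.** *For every $t\ge0$:*

*(a) $t\,\nu(G^t)\le\Phi(t)-u_t(G)$ for every dag $G$;*

*(b) $\Phi(t)-u_t(T)\le CE(T)$ for every polytree $T$.*

*Proof.* (a) Let $\mathcal P$ consist of the connected components of $G^t$. By (5), and by (1) applied to a component $X$, the strengths in $X$ add up to at most $TC(X)$. The number of arrows is $\sum_X(|X|-1)+\nu(G^t)$. The inequality follows.

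(b) Equality holds at $t=0$, and both functions are continuous and piecewise linear. At a point where both are differentiable, let $\mathcal P$ attain $\Phi(t)$. The derivative of $\Phi(t)-u_t(T)$ is $|T^t|-(n-|\mathcal P|)$.

We claim that every arrow of $T^t$ lies inside a class of $\mathcal P$. Otherwise, for some $\alpha$, a nonempty set $X\subseteq\pi(\alpha)^t$ consists of the members lying outside the class of $\alpha$. Merge that class with the at most $|X|$ classes meeting $X$. By (5), the value of the partition increases by at least
$$Dep(\alpha,X|\pi(\alpha)^t\setminus X)-t|X|>0,$$
which is impossible. As $T^t$ is a forest, the claim gives $|T^t|\le n-|\mathcal P|$. So the derivative is never positive. □

Each $u_t(G)$ is a sum of scores of parent sets, so Lemma 4 applies to any sum of these functions. This leads to the algorithm in figure 1, where $J=\lceil3\log_2n\rceil+3$.

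> **Multiscale Algorithm**
>
> 1. **for** each $\tau=2^i\varepsilon/d$ with $i\ge0$ and $\tau\le2(n\ln r+1)$ **do**
>    - 1.1. Put $t_j=2^j\tau/n^2$ for $j=0,\dots,J$.
>    - 1.2. Obtain a dag $G$ from Lemma 4, with total score $u_0+\sum_ju_{t_j}$.
>    - 1.3. Scan the arrows of $G$ by decreasing strength, keeping each one that closes no undirected cycle.
> 2. **return** the polytree found with the largest $\sum_\alpha Dep(\alpha,\pi(\alpha))$.

Figure 1. Approximation of an arbitrary distribution.

**Theorem 2.** *The Multiscale Algorithm is a $d(3\log_2n+8)$-approximation.*

*Proof.* Some value of $\tau$ satisfies $OPT_d\le\tau\le2OPT_d+\varepsilon/d$. For this value, compare $G$ with an optimal polytree. Lemma 4 and Proposition 3 give
$$CE(G)+\sum_{j=0}^Jt_j\,\nu(G^{t_j})\le(J+2)\,OPT_d . \tag{6}$$
Since $t_J\ge8n\tau>(J+2)\tau$, the graph $G^{t_J}$ has no cycle.

Step 1.3 discards exactly $\nu(G^t)$ arrows of strength greater than $t$. This number is at most $n^2$ and does not increase with $t$. The discarded strengths therefore add up to
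$$\int_0^\infty\nu(G^t)\,dt\le\tau+\sum_{j<J}t_j\,\nu(G^{t_j}).$$

If the strongest parent lost by $\alpha$ has strength $\lambda$, then $\alpha$ keeps $\pi(\alpha)^\lambda$. By (5), its term in (1) worsens by at most $d\lambda$. Together with (6), this shows that the resulting polytree satisfies
$$CE(T)\le d\tau+d(J+2)OPT_d\le d(J+4)OPT_d+\varepsilon .$$
Finally, $J+4\le3\log_2n+8$. □

## 5. Graded intersection: a constant factor learning algorithm

De Campos's tree algorithm, with the minimum operator, gives a pair the weight $\min_\gamma Dep(\alpha,\beta|\gamma)$. PA also includes the marginal degree in this minimum. Pairs do not suffice for a guarantee. For two fair bits and their noisy parity, all the PA weights vanish and the empty graph is returned, although $OPT_2=0$.

For $2\le|X|\le d+1$, we therefore define
$$w(X)=\min\{Dep(A,B|\gamma):\ \gamma\in U,\ \ X\setminus\gamma\text{ is the disjoint union of nonempty }A,B\}.$$
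For pairs this is de Campos's weight.

A *block* of an undirected graph is a maximal 2-connected subgraph or a bridge. The algorithm in figure 2 builds a graph with small blocks and then optimizes inside it.

> **Block Algorithm**
>
> 1. Start with the empty undirected graph $S$.
> 2. **for** each $X$ with $2\le|X|\le d+1$, by decreasing $w(X)$, **do**
>    - 2.1. **if** making $X$ complete leaves every block of $S$ with at most $d+1$ nodes, **then** do so (*accept* $X$), **else** *reject* $X$.
> 3. **return** a $d$-polytree of least cross entropy whose skeleton is contained in $S$.

Figure 2. Approximation under graded intersection.

Step 3 takes polynomial time by dynamic programming, because every cycle lies within a block. Root each tree of blocks at a variable. For every variable $\alpha$, and every choice of its parents in the block above it, tabulate the least sum of conditional entropies over $\alpha$ and the variables below it. To compute an entry, enumerate the $O(n^d)$ completions of $\pi(\alpha)$. For each completion, the blocks below $\alpha$ can be treated separately, and each has a bounded number of directed forests.

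For the analysis, fix an optimal $d$-polytree $T^*$, with parent sets $\pi^*(\alpha)$. Let $\mathcal F$ consist of its families $\alpha\cup\pi^*(\alpha)$ with at least two elements, together with extra pairs that join its connected components into a tree. The incidence graph between $U$ and $\mathcal F$ is then a tree.

For $\gamma\in F\in\mathcal F$, let $V(F,\gamma)$ be the set of variables still connected to $\gamma$ when $F$ is deleted from this tree. Define the *local error*
$$e_F=\max\{Dep(F\setminus\gamma,X|\gamma):\ \gamma\in F,\ X\subseteq V(F,\gamma)\setminus\gamma,\ |X|\le d\}.$$
Each local error is at most $OPT_d$. The next lemma says that their sum is of the same order.

**Lemma 5.** *$\sum_Fe_F\le(2^d+1)OPT_d$ and $\sum_\alpha TC(\pi^*(\alpha))\le OPT_d$.*

Let $m_F$ be the largest weight of a rejected subset of $F$, or zero if there is none. The mistakes of the greedy step can be charged to the local errors.

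**Lemma 6.** *$\sum_Fm_F\le2d(d+1)\sum_Fe_F$.*

Graded intersection is used only in the following lemma, which shows that an edge missing from $S$ carries little dependency.

**Lemma 7.** *Assume graded intersection with constant $K$. If $\alpha,\beta\in F\in\mathcal F$ are distinct and not adjacent in $S$, then*
$$Dep(\alpha,\beta|F\setminus\{\alpha,\beta\})\le(5K)^d\max(e_F,m_F).$$

**Theorem 3.** *There is a constant $C_d$ such that, for every fixed $K$, the Block Algorithm is a $C_dK^d$-approximation for distributions satisfying graded intersection with constant $K$.*

*Proof.* Let $T'$ be obtained from $T^*$ by deleting the arrows whose ends are not adjacent in $S$. Step 3 returns a polytree at least as good as $T'$.

Delete these arrows one at a time. Deleting $\beta\to\alpha$ costs $Dep(\alpha,\beta|Y)$ for some $Y\subseteq\pi^*(\alpha)\setminus\beta$. With $F=\alpha\cup\pi^*(\alpha)$, this is at most
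$$Dep(\beta,F\setminus\beta)\le TC(\pi^*(\alpha))+Dep(\alpha,\beta|F\setminus\{\alpha,\beta\}).$$
Each family loses at most $d$ arrows. Lemmas 5–7 now give
$$CE(T')\le\big[1+d+d(5K)^d(2d^2+2d+1)(2^d+1)\big]\,OPT_d .\qquad\square$$

## 6. Concluding remarks

Unless P = NP, the best factor attainable for polytrees with a fixed number $d\ge2$ of parents has order $\log n$. Under graded intersection the factor is independent of $n$. The exact axiom does not suffice for this, since the distributions of Theorem 1 are strictly positive and therefore satisfy it.

Three questions remain open. The dependence on $K$ is only known to lie between $\log K$ and $K^d$. The lower bound uses variables with eight values, and we do not know whether it holds for binary variables. Finally, its constant depends on the number of parents allowed in the output, so it does not cover outputs with unrestricted parent sets.

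## Appendix: proof of lemmas

**Proof of Lemma 1.** Let $\hat H$ be the given estimate on nonempty sets of at most $d+2$ variables, and the true entropy on all other sets. Put $H'(X)=\hat H(X)-4\eta|X|^2$. Every degree $Dep(\alpha,\beta|Z)$ then increases by an amount between $4\eta$ and $12\eta$. So $H'$ is submodular, and (1) changes by $O(\eta n^2)$.

By the chain rule, the left side in Definition 2 increases by at most $3\eta(d+2)^2$. The bracket on the right increases by at least $8\eta$. □

**Proof of Lemma 2.** We use the following result of Petrank (1994). For some $\delta_0>0$, given a three-dimensional matching instance in which each element lies in at most three triples, it is NP-hard to distinguish between these cases: there is a perfect matching, or every matching misses at least a fraction $\delta_0$ of the elements. We may assume that each element $e$ lies in $k_e\ge1$ triples, which we number $1,\dots,k_e$.

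*Construction.* In a vector space over $\mathbb F_2$, a pair of direction $v$ means a coset of $\langle v\rangle$. A quad of type $\langle v,v'\rangle$ means a coset of that plane.

For each element $e$, take a cube $Q_e=\mathbb F_2^3$ with basis $o,v_1,v_2$, and put $v_3=v_1+v_2$. Include all its pairs of directions $o,v_1,\dots,v_{k_e}$, and its quads of type $\langle v_1,v_2\rangle$. We call the latter *element quads*.

For each triple $t$, take a space $V_t$ with basis $o,v,v',w_1,w_2,w_3$. It consists of eight cubes, the cosets of $\langle o,v,v'\rangle$. Identify the cubes through $w_1,w_2,w_3$ with the cubes of the three elements of $t$. If $t$ has number $i$ at $e$, use an affine bijection that takes the directions $o$ and $v$ to $o$ and $v_i$, and the plane $\langle v,v'\rangle$ to $\langle v_1,v_2\rangle$.

The other five cubes are *private*. In them, include the pairs of directions $o,v$ and the quads of type $\langle o,v\rangle$. Throughout $V_t$, include the pairs of directions $w_1,w_2,w_3$ and the quads of the four types
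$$\langle o,w_1\rangle,\quad\langle w_1,w_2\rangle,\quad\langle w_2,w_3\rangle,\quad\langle w_3,v\rangle. \tag{7}$$
Each atom lies in as many pairs as quads: $1+4k_e$ in $Q_e$, and 5 in a private cube. So there are twice as many pairs as quads.

Every pair of direction $w_h$ has a private atom. It follows that the only pairs inside a quad are those in the two directions that name its type, or in the directions $v_1,\dots,v_{k_e}$ for an element quad. Thus a served quad uses two parallel pairs. A pair of direction $w_h$ lies in exactly two quads, of consecutive types in (7). A pair of direction $v_i$ in $Q_e$ also lies in exactly two: an element quad, and a quad of type $\langle w_3,v\rangle$ of triple number $i$.

*Completeness.* Suppose that there is a perfect matching.

- For a triple in the matching, the types (7) use $o,w_1,w_2,w_3$, respectively, and the private quads use $v$.
- For any other triple, they use $w_1,w_2,w_3,v$, and the private quads use $o$.
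- The element quads use the direction $v_i$ of the matched triple.

All the quads are then served.

*Soundness.* Suppose that $k$ quads are unserved, so that $2k$ pairs are unused. Call $t$ *clean* if none of these meets $V_t$. Only $O(k)$ triples are not clean. For a clean $t$ and an atom $z\in V_t$, the following statements about the quads through $z$ are equivalent:

- the quad of type $\langle o,w_1\rangle$ uses $o$;
- the quad of type $\langle w_1,w_2\rangle$ uses $w_1$;
- the quad of type $\langle w_2,w_3\rangle$ uses $w_2$;
- the quad of type $\langle w_3,v\rangle$ uses $w_3$.

Indeed, each intermediate pair is used by exactly one of its two quads. If $z\in Q_e$ and $t$ has number $i$ at $e$, these statements are also equivalent to the element quad through $z$ using $v_i$.

Their truth is therefore invariant under translation by $o,v,w_1,w_2,w_3$, and on $Q_e$ also by $v'$. So it is constant on $V_t$. Select the clean triples for which the statements are true.

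The selected triples are disjoint, because an element quad uses only one direction. They cover every element all of whose triples are clean. Hence only $O(k)$ elements are missed. The number of quads is linear in the number of elements, so in the second case of Petrank's result $k$ is at least a constant fraction of the quads.

*Regularity.* Each atom lies in at most 13 quads and 13 pairs. With $q=49$ colours, we can therefore colour the quads greedily so that quads of one colour are disjoint, and likewise the pairs.

Take four disjoint copies of the coloured system, on $\Gamma\times\{1,2,3,4\}$. For each quad colour absent at an atom $z$, add the quad $\{z\}\times\{1,2,3,4\}$ with that colour. For each absent pair colour, add $\{z\}\times\{1,2\}$ and $\{z\}\times\{3,4\}$ with that colour.

Each colour class is now a partition. The two numbers of absent colours agree, so the new pairs serve all the new quads. No new pair lies in an old quad, and no old pair lies in a new quad. The total size grows by a constant factor, so a constant gap remains. □

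**Proof of Lemma 3.** Choose a point of $\Omega$ uniformly. By induction, $s_j$ is uniform on $\Gamma$. It depends only on $s_1,a_1,\dots,a_{j-1}$, so it is independent of $c_j$. Passing from $c_j$ to $c_{j+1}$ omits $a_j$, the coordinate $x_{j+1}[i_{j+1}]$, and $q-1$ coordinates $y_j[h]$. This divides the number of contexts by $4M^q=D$, which proves (a).

The context $c_j$ and the quad containing $s_j$ determine both $c_{j+1}$ and $s_{j+1}$. So each upper node lies in a single lower node of the next level of its strand. The upper nodes of one strand and level partition $\Omega$, and (b) follows from (a).

For (c), let the lower node have strand $i$ and the upper node strand $i'$. If these agree outside position $j$, the two contexts have different values and the nodes are disjoint. Otherwise $i_l\ne i'_l$ for some $l\ne j$. The upper node fixes $x_l[i'_l]$ if $l>j$, and $y_l[i'_l]$ if $l<j$. This coordinate is unrestricted in the lower node, so the intersection is at most a fraction $1/M$ of it. □

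**Proof of Lemma 4.** The forest polytope on $k$ vertices consists of the nonnegative edge weights with total at most $|A|-1$ inside each nonempty vertex set $A$. We use two standard facts (Lau *et al.* 2011, Chapter 4). These constraints can be separated in polynomial time. Also, the constraints tight at a point, restricted to its positive coordinates, have rank at most $k-1$. The second fact is usually stated for the spanning tree polytope. It carries over by increasing the weights until their total is $k-1$.

We maintain a partition of $U$ into *groups*, each *live* or *finished*. Initially all the groups are live singletons. For each $\alpha$ we maintain a probability distribution $x_\alpha$ on its possible parent sets. Put $y(\beta,\alpha)=\sum_{Z\ni\beta}x_\alpha(Z)$. We require that the total weights $y$ between distinct live groups, ignoring direction, lie in the forest polytope on those groups. Every $d$-polytree is initially feasible.

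In each round, maximize $\sum x_\alpha(Z)s(\alpha,Z)$ and take an optimal vertex. Every coordinate that vanishes is then fixed at zero permanently. If there are $k$ live groups, the rank bound gives
$$\sum_{\alpha\text{ live}}(|\operatorname{supp}x_\alpha|-1)\le k-1 .$$
So in some live group $A$, every variable has a single possible parent set.

If one of these parents lies in another live group $B$, its arrow has weight 1. The constraint for $\{A,B\}$ forces all other weights between $A$ and $B$ to vanish. Merge $A$ and $B$. This preserves feasibility, since a collection containing both loses one group and one unit of weight. If there is no such parent, declare $A$ finished.

The objective never decreases, and after $n$ rounds no group is live. Inside each group the arrows form a polytree. Every other arrow goes from a group finished earlier to a group finished later. The result is therefore a dag. □

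**Proof of Lemma 5.** Put $E=TC(U)-\sum_{F\in\mathcal F}TC(F)$. Since $TC(\alpha\cup Z)=TC(Z)+Dep(\alpha,Z)$, equation (1) gives
$$E+\sum_\alpha TC(\pi^*(\alpha))\le OPT_d .$$
It suffices to prove $\sum_Fe_F\le(2^d+1)E$, which also gives $E\ge0$. We use the identity
$$TC(A\cup B)=TC(A)+TC(B)+Dep(A\setminus\gamma,B\setminus\gamma|\gamma)\qquad(A\cap B=\gamma). \tag{8}$$
Root the incidence tree at a variable, and let $\gamma_F$ be the member of $F$ nearest to the root. For each $F$, fix $\gamma$ and $X$ attaining $e_F$.

First consider the sets with $\gamma\ne\gamma_F$. Assemble $U$ from the leaves upwards by (8). At each $F$, attach in turn the already assembled sets $V(F,\beta)$, for $\beta\ne\gamma_F$. At each variable, join the branches below it. The nonnegative degrees produced by (8) add up to $E$. The step attaching $V(F,\gamma)$ to $F$ produces at least $e_F$. So these sets contribute at most $E$.

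Next consider the sets with $\gamma=\gamma_F$. Visit the members of $\mathcal F$ in depth-first order, ordering the children at every node of the incidence tree uniformly and independently. Let $W_F$ be the union of the root and the sets visited before $F$. By (8),
$$E=\sum_FDep(F\setminus\gamma_F,W_F\setminus\gamma_F|\gamma_F).$$
We have $X\subseteq W_F$ provided that, at each ancestor of $F$, the branch towards $F$ is visited after the other branches meeting $X$. If there are $k$ such branches, this has probability $1/(k+1)\ge2^{-k}$. There are at most $d$ of them in all. So the term for $F$ is at least $e_F$ with probability at least $2^{-d}$. Taking expectations, these sets contribute at most $2^dE$. □

**Proof of Lemma 6.** Call a set *foreign* if it lies in no member of $\mathcal F$. Let $X$ be foreign, with $|X|\le d+1$. In the smallest subtree of the incidence tree containing $X$, choose two members $F,F'$ of $\mathcal F$ at maximum distance. They are distinct.

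Let $\gamma\in F$ be the next vertex towards $F'$. By maximality, $X\subseteq F\cup V(F,\gamma)$. Also, $X$ contains some $\alpha\in F\setminus\gamma$, which lies outside $F'$. Symmetrically, it contains some $\alpha'\in F'\setminus F$. Thus
$$w(X)\le Dep((X\cap F)\setminus\gamma,\,X\setminus F\,|\gamma)\le e_F,$$
and likewise $w(X)\le e_{F'}$.

Fix $t>0$, and let $Z$ be the union of the sets $F$ with $e_F\ge t$. We have just shown that each foreign set of weight at least $t$ has two elements in $Z$.

Let $S_t$ be the graph formed by the accepted sets of weight at least $t$. Let $S_t^\circ$ be the subgraph formed by those that are not foreign. Call a block of $S_t$ *bad* if it contains an accepted foreign set of weight at least $t$. Choosing a pair from $Z$ in each bad block gives a forest on $Z$, so there are at most $|Z|$ bad blocks. Consequently $S_t^\circ$ has at most $d|Z|$ more connected components than $S_t$.

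For each $F$ with $m_F\ge t$, choose a rejected $X\subseteq F$ of weight at least $t$. There are two cases. In both we use the fact that every cycle in the union of the complete graphs on the members of $\mathcal F$ lies within one member.

*Case 1: two elements of $X$ are connected in $S_t$ but not in $S_t^\circ$.* Add one such pair to $S_t^\circ$ for each $F$ in this case. No added pair lies on a cycle, since that cycle would lie in $F$ and would connect the pair in $S_t^\circ$. Each added pair therefore removes one connected component. So this case covers at most $d|Z|$ sets.

*Case 2: there are no such elements.* We claim that some bad block has two nodes in $F$. Making $X$ complete in $S_t$ merges $X$ with the blocks on paths between its elements. These paths can be taken in $S_t^\circ$, and hence inside $F$. So every merged block has two nodes in $F$.

A block that is not bad belongs to $S_t^\circ$, and so lies within one member of $\mathcal F$. If no merged block were bad, the new block would lie in $F$ and have at most $d+1$ nodes. The graph at the time $X$ was examined is a subgraph of $S_t$, so $X$ would have been accepted. This proves the claim.

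The members of $\mathcal F$ having two nodes in a given block yield a forest on that block, so there are at most $d$ of them. This case also covers at most $d|Z|$ sets.

Altogether,
$$|\{F:m_F\ge t\}|\le2d|Z|\le2d(d+1)\,|\{F:e_F\ge t\}| .$$
Integration over $t>0$ finishes the proof. □

**Proof of Lemma 7.** Call a set $X$ *$e$-screened* if each $\gamma\notin X$ has a *gate* $\xi\in X$ with $Dep(X\setminus\xi,\gamma|\xi)\le e$. The set $F$ is $e_F$-screened. It suffices to prove the following by induction on $|X|$: if $\{\alpha,\beta\}\subseteq X\subseteq F$, and $X$ is $e$-screened with $e\ge m_F$, then
$$Dep(\alpha,\beta|X\setminus\{\alpha,\beta\})\le(5K)^{|X|-1}e .$$

Since $\alpha$ and $\beta$ are not adjacent, $X$ was rejected. So $Dep(A,B|\gamma)\le e$ for some $\gamma$ and some partition of $X\setminus\gamma$ into nonempty sets $A,B$. If $\gamma\notin X$, we may suppose that its gate lies in $A$. Then $Dep(B,\gamma|A)\le e$, and graded intersection gives $Dep(A,B)\le2Ke$. In either case, $X$ is a disjoint union $A\cup B\cup C$ with $A,B$ nonempty, $|C|\le1$, and
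$$Dep(A,B|C)\le2Ke .$$

If one of $\alpha,\beta$ lies in $A$ and the other in $B$, the claim follows. This includes the case $|X|=2$.

Otherwise, by symmetry, suppose that both lie in $X'=A\cup C$. Let $\xi$ be the element of $C$, or any element of $A$ if $C$ is empty. Then
$$Dep(X'\setminus\xi,B|\xi)\le2Ke . \tag{9}$$

The set $X'$ is $3Ke$-screened. Members of $B$ have gate $\xi$ by (9), and variables whose gate lies in $X'$ keep it. For a variable $\gamma'\notin X$ whose gate lies in $B$,
$$Dep(X'\setminus\xi,\gamma'|\xi)\le Dep(X'\setminus\xi,B|\xi)+Dep(X'\setminus\xi,\gamma'|B\cup\xi)\le2Ke+e .$$

Finally, exchange $\alpha$ and $\beta$ if necessary so that $\alpha\ne\xi$. The chain rule, the induction hypothesis and (9) give
$$\begin{aligned}
Dep(\alpha,\beta|X\setminus\{\alpha,\beta\})&\le Dep(\alpha,\beta|X'\setminus\{\alpha,\beta\})+Dep(\alpha,B|X'\setminus\alpha)\\
&\le(5K)^{|X|-2}\,3Ke+2Ke\le(5K)^{|X|-1}e .\qquad\square
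\end{aligned}$$
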